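# Pruning the Leaves: Sparsity and Approximate Symmetry of Horizontal and Vertical Panel Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Ding, Sekhon, and Yu showed that horizontal and vertical panel regressions return the same counterfactual under OLS, principal component regression, and ridge, but not under standard sparse formulations. We ask how much of this symmetry a method can keep while exploiting sparsity. We define asymmetry as the largest relative gap between the two estimates over all data, with weights projected onto the row and column spaces of the rank-$R$ control matrix. Let $\Lambda=\max_{t>0}t/\cosh t=0.6627\ldots$ We prove that a pair of regressions with asymmetry $\varepsilon$ lies within $(1+o(1))\,\varepsilon\log R/(2\Lambda)$ of an exactly symmetric pair, and that this constant is sharp. For $k$-sparse true weights and Gaussian errors, we give a risk lower bound that holds for every control matrix. When $k\le R^{1-c}$, it yields a sharp threshold at asymmetry $2\Lambda/\log(R/k)$ for a class of random control matrices that includes rectangular Gaussian factor models of polynomial size. Below the threshold, every pair incurs a constant fraction of the OLS risk. Above it, an explicit pair matches best subset selection in both directions.

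## 1. Introduction

The synthetic Basque Country of Abadie and Gardeazabal (2003) draws on two of the sixteen available Spanish regions. Such sparsity is a large part of the appeal of synthetic controls (Abadie, 2021). It also has a statistical payoff. If a few donors suffice, a method that searches for them can be far more accurate than ordinary least squares (OLS).

Synthetic controls regress across units, which Athey et al. (2021) call vertical (VT) regression. One can also regress across periods, which they call horizontal (HZ) regression. Shen, Ding, Sekhon, and Yu (2022), henceforth SDSY, found that this choice often has no effect on the point estimate. The two directions agree on every dataset under minimum-norm OLS, principal component regression (PCR), and ridge. They can disagree under lasso, elastic net, and simplex regression. SDSY read this as a trade-off between sparsity and symmetry.

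Their classification records only whether two numbers are equal. It leaves open whether some sparse method makes the two numbers so close that the direction is immaterial. We therefore ask two quantitative questions.

> **Q1:** "If two regressions nearly agree, how far can they be from a pair that agrees exactly?"
>
> **Q2:** "How much disagreement must we accept in order to benefit from sparsity?"

**Contribution.** We measure asymmetry by the worst relative gap between the HZ and VT estimates, after projecting the weights onto the row and column spaces of the control matrix. Both answers involve the rank $R$ of that matrix and the Laplace limit constant
$$\Lambda=\max_{t>0}\frac{t}{\cosh t}=0.6627\ldots$$

For Q1, asymmetry $\varepsilon$ permits a distance of $(1+o(1))\,\varepsilon\log R/(2\Lambda)$ and no more. The logarithmic order follows from work in Banach space theory (Kalton and Peck, 1979; Kalton, 2003). Our contribution is the exact leading constant.

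For Q2, we take $k$-sparse true weights and Gaussian errors. We prove a finite-sample risk lower bound for every control matrix. We then match it for $k\le R^{1-c}$ and rotation-invariant random control matrices of polynomial size whose spectrum is dominated by a well-conditioned bulk. For these matrices, the best attainable risk falls from order $R$ to $O(k\log R)$ as the permitted asymmetry crosses $2\Lambda/\log(R/k)$. Thus the symmetry theorem of SDSY has an approximate extension to methods that exploit sparsity, and we identify the smallest possible error in that extension.

**Organization.** Section 2 defines asymmetry. Sections 3 and 4 answer Q1 and Q2. Section 5 works through two designs, and Section 6 concludes. All proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $e_j$ for the standard basis vectors. A prime denotes transposition, and $a_+=\max\{a,0\}$. For a random vector, $\|W\|_{L^2}=(\mathbb E|W|^2)^{1/2}$. Logarithms are natural. Positive constants $c,C$ may change between occurrences. They are universal, except that in asymptotic statements they may depend on the constants in the hypotheses.

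## 2. The Panel Data Framework

We use the setting of SDSY. The matrix $Y_0\in\mathbb R^{N_0\times T_0}$ holds the pretreatment outcomes of the control units. The vector $y_T\in\mathbb R^{N_0}$ holds their outcomes in the treated period, and $y_N\in\mathbb R^{T_0}$ holds the history of the treated unit. HZ regression computes weights $\hat\alpha$ from $(Y_0,y_T)$. VT regression computes weights $\hat\beta$ from $(Y_0,y_N)$.

### 2.1. Regression Rules

Let $Y_0=USV'$ be the thin singular value decomposition, with singular values $s_1\ge\dots\ge s_R>0$. Let $\ell_i$ and $f_t$ in $\mathbb R^R$ be the rows of $US^{1/2}$ and $VS^{1/2}$, so that $Y_{it}=\langle \ell_i,f_t\rangle$. Put
$$x=S^{-1/2}U'y_T,\qquad z=S^{-1/2}V'y_N .$$
The common OLS estimate is $\langle z,x\rangle$.

Up to an additive constant, the HZ least squares criterion depends on $y_T$ only through $x$. Any penalized or constrained formulation with fixed tuning therefore defines maps
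$$F(x)=\sum_t\hat\alpha_tf_t,\qquad G(z)=\sum_i\hat\beta_i\ell_i .$$
We call any two Borel maps $F,G:\mathbb R^R\to\mathbb R^R$ a *pair of rules*. They may depend on $Y_0$ in any way, and they need not solve an optimization problem. Every pair is realized by the weights $\hat\alpha=VS^{-1/2}F(x)$ and $\hat\beta=US^{-1/2}G(z)$. The two estimates are
$$\hat Y^{\rm hz}=\langle y_N,VV'\hat\alpha\rangle=\langle z,F(x)\rangle,\qquad \hat Y^{\rm vt}=\langle y_T,UU'\hat\beta\rangle=\langle x,G(z)\rangle .$$

The projections $VV'$ and $UU'$ also appear in the estimands of SDSY. They have no effect when $y_N$ and $y_T$ lie in the row and column spaces of $Y_0$, as is always the case for invertible $Y_0$. Our lower bounds on disagreement therefore apply to unprojected estimates as well.

### 2.2. Measuring Asymmetry

The *asymmetry* $\operatorname{asy}(F,G)$ is the smallest $\varepsilon$ such that
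$$|\langle z,F(x)\rangle-\langle x,G(z)\rangle|\le\varepsilon\,|x|\,|z|\qquad\text{for all }x,z. \tag{1}$$
It is infinite if there is no such $\varepsilon$. The yardstick $|x||z|$ is the Cauchy–Schwarz bound on the OLS estimate.

The symmetric formulations of SDSY have asymmetry zero. Each has the form $F(x)=Mx$ and $G(z)=M'z$. For OLS $M=I$, for PCR $M$ is a coordinate projection, and for ridge $M=S^2(S^2+\lambda I)^{-1}$. Related exact identities appear in Ben-Michael, Feller, and Rothstein (2021) and Bruns-Smith et al. (2023). Our concern is the case $\varepsilon>0$.

## 3. Distance to the Symmetric Class

> **Q1:** "If two regressions nearly agree, how far can they be from a pair that agrees exactly?"

The HZ estimate is linear in $z$ and the VT estimate is linear in $x$, so exact agreement forces both rules to be linear. We therefore study
$$\operatorname{dist}(F)=\min_{M\in\mathbb R^{R\times R}}\ \sup_{x\ne0}\frac{|F(x)-Mx|}{|x|}.$$
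If $M$ attains the minimum, then (1) gives $|G(z)-M'z|\le(\operatorname{dist}(F)+\varepsilon)|z|$. Hence one symmetric pair approximates both rules.

**Theorem 1.** *(i) Every pair with asymmetry $\varepsilon<\infty$ satisfies*
$$\operatorname{dist}(F)\le\varepsilon\Big(\frac{\log R}{2\Lambda}+C\sqrt{\log(eR)}\Big).$$
*(ii) For every sufficiently large $R$, some pair with asymmetry $0<\varepsilon<\infty$ satisfies*
$$\operatorname{dist}(F)\ge\varepsilon\Big(\frac{\log R}{2\Lambda}-C\log\log R\Big).$$

Condition (1) makes $F$ approximately additive, and such maps have a long history. Enflo, Lindenstrauss, and Pisier (1975) and Kalton and Peck (1979) showed that they need not be uniformly close to linear maps. The Kalton–Peck example is $x_j\mapsto x_j\log(|x_j|/|x|)$. Kalton (2003) gives a bound of the sharp order $\log R$. Cuesta (2019) derives such a bound, with an explicit but much larger constant, from type and cotype estimates. We know of no earlier determination of the leading constant for (1).

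Our example in (ii) is the difference of two truncated Kalton–Peck maps in incoherent bases. The main work is in (i), which shows that no other construction does better. Its proof tests the rules on a vector whose entries occupy many geometrically spaced levels, paired with a signed rearrangement of the same vector. The resulting gap telescopes across the levels. Optimizing their spacing produces $\Lambda$.

## 4. Estimation Risk

> **Q2:** "How much disagreement must we accept in order to benefit from sparsity?"

### 4.1. Generative Models

We use sparse Gaussian versions of the HZ and VT models of SDSY. All risks are conditional on $Y_0$.

**Assumption 1 (HZ model).** $y_T\sim\mathcal N(Y_0\alpha^*,\sigma^2I)$, where $\sigma>0$ and $\alpha^*$ has at most $k$ nonzero entries.

**Assumption 2 (VT model).** $y_N\sim\mathcal N(Y_0'\beta^*,\sigma^2I)$, where $\sigma>0$ and $\beta^*$ has at most $k$ nonzero entries.

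Taking suprema over $k$-sparse weights, define
$$\mathcal R^{\rm hz}(F)=\sup_{\alpha^*}\mathbb E|Y_0(\hat\alpha-\alpha^*)|^2,\qquad \mathcal R^{\rm vt}(G)=\sup_{\beta^*}\mathbb E|Y_0'(\hat\beta-\beta^*)|^2 .$$
The HZ loss adds up the squared errors for the estimand $\langle y_N,VV'\alpha^*\rangle$ as $y_N$ runs over the histories of the control units. The VT loss has the same interpretation across periods.

OLS has risk $\sigma^2R$. Best subset selection, which is least squares over $k$-sparse weights, has risk $O(\sigma^2k\log(N_0+T_0))$. Linear estimators are well known to miss such gains (see, e.g., Donoho and Johnstone, 1994). Here a linear rule with finite risk must be unbiased, so it cannot improve on OLS. Any improvement must be paid for with asymmetry.

### 4.2. A Lower Bound for Every Design

Panels often have a few large singular values. For $0\le r<R$, we describe the remaining bulk by its condition number and its share of the spectrum:
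$$\kappa=\frac{s_{r+1}}{s_R},\qquad \omega=\frac{s_{r+1}+\dots+s_R}{s_1+\dots+s_R}.$$

**Theorem 2.** *Let Assumption 1 hold. For every $Y_0$, every $0\le r<R$, every $1\le k\le R$, and every pair with asymmetry at most $\varepsilon$,*
$$\mathcal R^{\rm hz}(F)\ \ge\ \frac{\sigma^2R}{\kappa}\left[\omega-\varepsilon\Big(\frac{\log(R/k)}{2\Lambda}+C\sqrt{\log(eR)}+C\kappa\Big)\right]_+^2 .$$
*Under Assumption 2, the same bound holds for $\mathcal R^{\rm vt}(G)$.*

The HZ bound places no accuracy requirement on $G$. When the bulk is dominant and well conditioned, an HZ rule that exploits sparsity must therefore disagree with *every* VT rule, including one designed only to imitate it.

### 4.3. Nearly Symmetric Estimators

Both constructions below pool the period vectors $f_t$ and the unit vectors $\ell_i$ into one dictionary. Both replace a single selection threshold with a range of thresholds, weighted uniformly on the logarithmic scale.

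**I: Path averaging.** Let $d_1,d_2,\dots$ be the nonzero vectors among the $f_t$ and $\ell_i$, scaled to unit length. Define the dual pair of norms
$$\|v\|_{\mathcal A}=\min\Big\{\sum_j|a_j|:v=\sum_ja_jd_j\Big\},\qquad \|v\|_*=\max_j|\langle d_j,v\rangle| .$$
Let $\pi_\gamma(x)$ minimize $|x-v|+\gamma\|v\|_{\mathcal A}$ over $v$, with ties broken by least Euclidean norm. This is the fit of the square-root lasso (Belloni, Chernozhukov, and Wang, 2011). For $0<\gamma_0<\gamma_1$, set
$$F^{\rm path}(x)=\frac1{\log(\gamma_1/\gamma_0)}\int_{\gamma_0}^{\gamma_1}\pi_\gamma(x)\,\frac{d\gamma}{\gamma}.$$

**Theorem 3.** *For every $Y_0$, the following hold.*

*(i) $\operatorname{asy}(F^{\rm path},F^{\rm path})\le1/\log(\gamma_1/\gamma_0)$.*

*(ii) Suppose $x=\theta+\xi$ with $\gamma_1\|\theta\|_{\mathcal A}\le\delta|x|$ and $\|\xi\|_*\le\delta\gamma_0|x|$ for some $\delta\in(0,1]$. Then $|F^{\rm path}(x)-\theta|\le\sqrt{3\delta}\,|x|$.*

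So a wide average along the regularization path is nearly symmetric, and it still separates a sparse signal from diffuse noise. Part (i) is an explicit version of the commutator estimates for real interpolation of Jawerth, Rochberg, and Weiss (1986). Feng and Liu (2020) average along lasso paths for a different purpose, namely prediction accuracy.

**II: Tapered selection.** To reach the constant in Theorem 2, we restrict the design.

**Assumption 3.** Along a sequence of random designs with $R\to\infty$:

(a) $N_0+T_0\le R^{C_0}$ for a fixed $C_0$;

(b) for some fixed $r$ and $\bar\kappa$, we have $\mathbb P(\kappa\le\bar\kappa)\to1$ and $\omega\to1$ in probability;

(c) given $S$, the matrices $U$ and $V$ are independent and uniformly distributed among matrices with orthonormal columns.

Section 5.2 verifies these conditions for Gaussian factor models.

For $0<\tau_0<\tau_1$, let the *taper* $\varphi$ equal $0$ on $[0,\tau_0]$, equal $1$ on $[\tau_1,\infty)$, and be linear in $\log\tau$ in between. For a matrix $D$ with columns $d_j$, put $\Omega_D(0)=0$ and
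$$\Omega_D(x)=\sum_j\varphi\Big(\frac{|\langle d_j,x\rangle|}{|x|}\Big)\langle d_j,x\rangle\,d_j . \tag{2}$$
Let $P$ project onto the last $R-r$ coordinates. We use the matrix $D$ with columns $\sqrt{T_0/\operatorname{tr}(PS)}\,Pf_t$ and $\sqrt{N_0/\operatorname{tr}(PS)}\,P\ell_i$, together with
$$K=\Big\lfloor\frac{R}{\log^8R}\Big\rfloor,\qquad\delta=\frac1{\log^3R},\qquad\tau_0=\frac2{\sqrt K},\qquad\tau_1=\frac\delta{\sqrt k}. \tag{3}$$
Write $\Omega(x)=(I-P)x+\Omega_D(Px)$, and let $F^{\rm sub}$ be HZ best subset selection. Define
$$F^\star(x)=\begin{cases}F^{\rm sub}(x)&\text{if }|F^{\rm sub}(x)-\Omega(x)|\le|x|/\log^2R,\\ \Omega(x)&\text{otherwise.}\end{cases}$$
Define $G^\star$ from VT best subset selection $G^{\rm sub}$ and the same $\Omega$. Neither rule uses $\sigma$.

**Theorem 4.** *Let Assumption 3 hold, and let $1\le k\le R^{1-c_0}$ for a fixed $c_0>0$. With probability tending to one over $Y_0$, the following hold.*

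*(i) $\operatorname{asy}(F^\star,G^\star)\le(1+o(1))\,2\Lambda/\log(R/k)$.*

*(ii) Under Assumption 1, $F^\star(x)=F^{\rm sub}(x)$ with probability at least $1-\exp(-c\log^4R)$, uniformly in $\alpha^*$ and $\sigma$. Moreover,*
$$\mathcal R^{\rm hz}(F^\star)\le\mathcal R^{\rm hz}(F^{\rm sub})+o(\sigma^2)\le C\sigma^2k\log R .$$

*(iii) Under Assumption 2, the analogue of (ii) holds for $G^\star$.*

### 4.4. The Threshold

Theorems 2 and 4 meet at the same constant. Define
$$\varepsilon^*=\frac{2\Lambda}{\log(R/k)},\qquad \mathcal M(\varepsilon)=\inf_{\operatorname{asy}(F,G)\le\varepsilon}\max\{\mathcal R^{\rm hz}(F),\mathcal R^{\rm vt}(G)\}.$$

**Corollary 1.** *Let the hypotheses of Theorem 4 hold, and fix $a\ge0$.*

*(i) If $a>1$, then $\mathcal M(a\varepsilon^*)\le C\sigma^2k\log R$ with probability tending to one.*

*(ii) If $a\le1$, then*
$$\frac{(1-a)^2}{\kappa}-o_p(1)\ \le\ \frac{\mathcal M(a\varepsilon^*)}{\sigma^2R}\ \le\ (1-a)^2+o_p(1).$$

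*In particular, if $\kappa\to1$ in probability, then $\mathcal M(a\varepsilon^*)/(\sigma^2R)\to(1-a)_+^2$ in probability.*

For a flat bulk, this is the entire first-order trade-off. For example, half of the critical asymmetry removes three quarters of the OLS risk, and no method removes more.

### 4.5. Discussion

**Remark 1 (Why the Dictionaries Are Pooled).** Suppose the HZ rule reproduces a single period, so that $F(f_t)=f_t$. Then (1) gives $\langle f_t,G(f_t)\rangle\ge(1-\varepsilon)|f_t|^2$. The VT rule must retain this direction even if no small set of units represents it. Accordingly, $F^\star$ and $G^\star$ coincide with sparse fits with high probability under their own models, but not on every dataset.

**Remark 2 (Data-Driven Tuning).** Cross-validation lets the HZ weights depend also on the residual $(I-UU')y_T$. Theorem 2 still applies if (1) holds for every value of the residuals. The residual is independent of $x$, and its law does not involve $\alpha^*$. Averaging the rule over it therefore increases neither risk nor asymmetry.

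**Remark 3 (Combined Estimators).** Synthetic difference-in-differences (Arkhangelsky et al., 2021) uses both sets of weights in one estimate. Theorem 2 does not restrict such combinations. It limits the agreement between two regressions that are reported separately.

**Remark 4 (Scope).** Like the symmetry theorem of SDSY, criterion (1) ranges over all data. The gap on a particular dataset can be much smaller. We have not optimized lower-order terms, and the tuning in (3) requires very large $R$. Theorem 4 is thus a statement about what is attainable asymptotically. We do not know whether the constant $2\Lambda$ is attainable for every well-conditioned design.

## 5. Illustrations

### 5.1. The Identity Design

Let $Y_0=U=V=I$. Then $x=y_T$, $z=y_N$, and the rules are the weights themselves.

The lasso is soft thresholding at some level $\lambda>0$. Taking $z=\lambda e_1$ and $x=te_1$ with $t\to\infty$ shows that its asymmetry is at least $1$. The same is true of best subset selection with $k\le R/2$. To see this, put $x=(1+t,1)$ and $z=(1,-1-t)$ on each of $k$ pairs of coordinates, and let $t\downarrow0$. Simplex regression has $F(0)\neq0$, so its asymmetry is infinite.

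In this design we can also find the price of insisting on sparse weights for every dataset. No statistical model is needed.

**Corollary 2.** *Let $Y_0=I$, $K\to\infty$, and $R/K\to\infty$. Consider pairs whose weights always have at most $K$ nonzero entries and which recover exact matches, meaning $F(e_j)=G(e_j)=e_j$ for all $j$. The infimum of their asymmetries is $(1+o(1))\,2\Lambda/\log K$.*

Asymptotically, halving the disagreement requires squaring the permitted number of donors.

### 5.2. Gaussian Factor Models

Let $Y_0=AB'+E$. Here $A\in\mathbb R^{N_0\times r}$, $B\in\mathbb R^{T_0\times r}$, and $E$ have independent standard normal entries, and $r$ is fixed. Then $R=\min\{N_0,T_0\}$ almost surely.

**Corollary 3.** *Suppose $R\to\infty$, $N_0+T_0\le R^{C_0}$, and $\limsup R/\max\{N_0,T_0\}<1$. Then Assumption 3 holds, so Corollary 1 applies for $k\le R^{1-c_0}$. If also $R/\max\{N_0,T_0\}\to0$, then $\mathcal M(a\varepsilon^*)/(\sigma^2R)\to(1-a)_+^2$ in probability.*

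## 6. Conclusion

The division of SDSY into symmetric and asymmetric formulations has a quantitative refinement. For the designs in Assumption 3, the accuracy of best subset selection is compatible with a relative HZ–VT gap that vanishes uniformly over all data. To first order, that gap cannot be smaller than $2\Lambda/\log(R/k)$. Because this rate is so slow, no choice of penalty or algorithm offers a researcher both the gains from sparsity and a tight guarantee that the direction of regression is irrelevant.

## Appendix A: Proofs for Section 3

**Helper lemmas.** We state five lemmas, deduce Theorem 1, and then prove the lemmas. Throughout, $O(\varepsilon)$ denotes a quantity bounded in absolute value by a universal multiple of $\varepsilon$.

**Lemma 1 (Approximate linearity).** *If $\operatorname{asy}(F,G)\le\varepsilon$, then for all scalars $t_i$ and vectors $x_i$,*
$$\Big|F\Big(\sum_it_ix_i\Big)-\sum_it_iF(x_i)\Big|\le2\varepsilon\sum_i|t_i||x_i| .$$
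*In particular, $\operatorname{dist}(F)$ is finite and its defining minimum is attained.*

Call a map on $\mathbb R^m$ *equivariant* if it commutes with all signed permutations of the coordinates. Let $w_j=j^{-1/2}(e_1+\dots+e_j)$. For a sufficiently large universal $C$, write
$$\psi(t)=\frac{\log t}{2\Lambda}+C\sqrt{\log(et)} .$$

**Lemma 2 (Telescoping).** *If $F,G$ are equivariant on $\mathbb R^m$ and $\operatorname{asy}(F,G)\le\varepsilon$, then for $1\le k\le m$,*
$$|\langle w_k,F(w_k)\rangle-\langle w_m,F(w_m)\rangle|\le\varepsilon\,\psi(m/k).$$

**Lemma 3 (Gaussian comparison).** *Let $\operatorname{asy}(F,G)\le\varepsilon$. Let $(X,Z)$ be a finitely supported random pair in $\mathbb R^R\times\mathbb R^R$ with $|X|,|Z|\le1$ and the same law as $(-X,-Z)$. For independent copies $(X_i,Z_i)$, put*
$$X^{(j)}=j^{-1/2}\sum_{i\le j}X_i,\qquad Z^{(j)}=j^{-1/2}\sum_{i\le j}Z_i,\qquad c_j=\mathbb E\langle Z^{(j)},F(X^{(j)})\rangle .$$
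*Let $(W,\tilde W)$ be centered and jointly Gaussian, with $\|W\|_{L^2}\le1$ and $\mathbb E[\tilde WW']=\mathbb E[ZX']$. Then for $m\ge\max\{k,R\}$,*
$$|c_k-\mathbb E\langle\tilde W,F(W)\rangle|\le\varepsilon\psi(m/k)+C\varepsilon(1+\|\tilde W\|_{L^2})+2\operatorname{dist}(F)\sqrt{R/m}.$$

A matrix $D$ is a *$(K,\delta)$-isometry* if $\|D_J'D_J-I\|\le\delta$ for every submatrix $D_J$ formed by at most $K$ columns.

**Lemma 4 (Taper).** *Let $D$ be a $(K,\delta)$-isometry with $0\le\delta\le1/2$, and let $\tau_0=2/\sqrt K<\tau_1$.*

*(i) Fewer than $K/2$ terms in (2) are nonzero, and*
$$\operatorname{asy}(\Omega_D,\Omega_D)\le\frac{(1+\delta)\Lambda}{\log(\tau_1/\tau_0)} .$$
*This remains true if each term of (2) is multiplied by a fixed sign.*

*(ii) Let $\tau_1=\delta/\sqrt k$ with $k\le K/2$. If $x=Da+\xi$ and $a$ is $k$-sparse, then*
$$|\Omega_D(x)-Da|\le4\delta|x|+2\delta|\xi|+\sqrt{2K}\,\|D'\xi\|_\infty .$$

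**Lemma 5 (Random dictionaries).** *Let $B$ be $n\times n$ with $\|B\|_F=1$ and $\|B\|^2\le\kappa/n$. Let $Q_1,Q_2$ be independent uniform matrices with orthonormal columns, of sizes $p_1\times n$ and $p_2\times n$. For $\delta\in(0,1)$, the matrix $D=[\sqrt{p_1}BQ_1',\ \sqrt{p_2}BQ_2']$ is a $(K,\delta)$-isometry with probability at least*
$$1-C\,\big(9(p_1+p_2)\big)^K\exp(-cn\delta^2/\kappa).$$

### A.1. Proof of Theorem 1

(i) We begin with a separation argument; Cuesta and Wolf (2018) use a scalar one in a related problem. Let $\mathcal Q$ be the convex hull of the points $(zx',\langle z,F(x)\rangle)$ with $|x|=|z|=1$. It is bounded by Lemma 1, and its first coordinates fill the unit ball of the nuclear norm. The function $h(A)=\sup\{t:(A,t)\in\mathcal Q\}$ is finite and concave on that ball. It therefore has a supergradient $M$ at zero, so that
$$\langle z,F(x)\rangle\le h(0)+\langle z,Mx\rangle\qquad\text{for }|x|=|z|=1 .$$
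Using Lemma 1 to rescale $x$, we obtain $\operatorname{dist}(F)\le h(0)+2\varepsilon$.

The number $h(0)$ is the supremum of $\mathbb E\langle Z,F(X)\rangle$ over finitely supported pairs of unit vectors with $\mathbb E[ZX']=0$. Multiplying $(X,Z)$ by an independent random sign changes this expectation by at most $2\varepsilon$, again by Lemma 1. Apply Lemma 3 with $k=1$, $W=\tilde W=0$, and
$$m=\lceil16R\log^2(eR)\rceil . \tag{4}$$
This gives
$$\operatorname{dist}(F)\le\varepsilon\psi(m)+C\varepsilon+\frac{\operatorname{dist}(F)}{2\log(eR)} .$$
Since $\operatorname{dist}(F)$ is finite, rearranging proves (i).

(ii) Take $K,\delta,\tau_0$ from (3), and take $\tau_1=1$. Apply Lemma 5 with $n=p_1=p_2=R$ and $B=I/\sqrt R$. For large $R$, it provides two orthonormal bases whose union $D$ is a $(K,\delta)$-isometry. Let $F=G$ be the map (2), with sign $+$ on the first basis and sign $-$ on the second. By Lemma 4, its asymmetry satisfies
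$$\varepsilon\le\frac{(1+\delta)\Lambda}{\log(\sqrt K/2)} .$$

Let $d$ belong to the first basis. The nonzero terms of (2) at $x=d$ satisfy $\sum_j\langle d_j,d\rangle^2\le1+\delta$, and $d$ itself contributes $1$. Thus $\langle d,F(d)\rangle\ge1-\delta$. In the same way, $\langle d,F(d)\rangle\le-(1-\delta)$ on the second basis.

For any $M$, the average of $\langle d,Md\rangle$ over either basis is $\operatorname{tr}(M)/R$. Hence $\operatorname{dist}(F)\ge1-\delta$, which also gives $\varepsilon>0$ by (i). Since $\log K=\log R-O(\log\log R)$, the claim follows. ∎

### A.2. Proofs of the Helper Lemmas

#### A.2.1. Proof of Lemma 1

Write $\Delta(x,z)=\langle z,F(x)\rangle-\langle x,G(z)\rangle$. Then
$$\Big\langle z,F\Big(\sum_i t_ix_i\Big)-\sum_i t_iF(x_i)\Big\rangle=\Delta\Big(\sum_i t_ix_i,z\Big)-\sum_i t_i\Delta(x_i,z).$$
Apply (1) and take the supremum over unit $z$. Expanding $x$ in the standard basis then gives $\operatorname{dist}(F)\le2\varepsilon\sqrt R$. The objective defining $\operatorname{dist}(F)$ is continuous and coercive in $M$, so its minimum is attained. ∎

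#### A.2.2. Proof of Lemma 2

*Step 1: Flat vectors.* Let $H=(F+G)/2$. This map is equivariant, and $\operatorname{asy}(H,H)\le\varepsilon$. The numbers $b_j=\langle w_j,H(w_j)\rangle$ are within $\varepsilon/2$ of $\langle w_j,F(w_j)\rangle$. It therefore suffices to bound $|b_k-b_m|$.

By equivariance, $H(u)$ vanishes wherever $u$ vanishes, and it is constant on any set where $u$ is constant. In particular, $H$ multiplies every permutation of $w_j$ by $b_j$.

Suppose $u$ equals $a>0$ on a set of $j$ coordinates, and $H(u)$ equals $\phi a$ there. Apply (1) to $u$ and the normalized indicator of this set. This gives
$$|\phi-b_j|\le\frac{\varepsilon|u|}{a\sqrt j}. \tag{5}$$
Taking $u=w_m$ yields
$$|b_m-b_j|\le\varepsilon\sqrt{m/j}. \tag{6}$$

*Step 2: The levels.* Let $t_*\approx1.2$ maximize $t/\cosh t$. Put $q=e^{2t_*}$ and $n_j=\lceil kq^j\rceil$. If $m<2n_1$, then (6) proves the lemma. Otherwise let $L\ge1$ be the largest integer with $2\sum_{j=1}^Ln_j\le m$. Then
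$$L\le\frac{\log(m/k)}{2t_*},\qquad m\le Cn_L .$$
Define heights backwards by
$$a_L=(kq^{L+1/2})^{-1/2},\qquad n_ja_{j-1}a_j=1\quad(1\le j\le L).$$
Write $a_j=(kq^{j+1/2})^{-1/2}e^{\vartheta_j}$. Then $\vartheta_L=0$ and $\vartheta_{j-1}=-\vartheta_j-\log(n_j/(kq^j))$. The logarithm lies in $[0,q^{-j}]$, so $|\vartheta_j|\le\sum_{i>j}q^{-i}\le q^{-j}$.

*Step 3: The test vectors.* For each $j\le L$, reserve $n_j$ pairs of coordinates, with all pairs disjoint. On each pair reserved for $j$, set
$$u=(a_{j-1},\,a_j),\qquad v=(a_j,\,-a_{j-1}).$$
Set all other coordinates to zero. Then
$$|u|^2=|v|^2=\sum_{j=1}^L\Big(\frac{a_{j-1}}{a_j}+\frac{a_j}{a_{j-1}}\Big)=\sum_{j=1}^L2\cosh(t_*+\vartheta_{j-1}-\vartheta_j)\le2L\cosh t_*+C .$$

Let $\phi_ja_j$ be the value of $H(u)$ on the coordinates where $u$ equals $a_j$. The vector $v$ is a signed permutation of $u$. Hence, on each pair reserved for $j$,
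$$H(u)=(\phi_{j-1}a_{j-1},\ \phi_ja_j),\qquad H(v)=(\phi_ja_j,\ -\phi_{j-1}a_{j-1}).$$
It follows that
$$\langle v,H(u)\rangle-\langle u,H(v)\rangle=2\sum_{j=1}^Ln_ja_{j-1}a_j(\phi_{j-1}-\phi_j)=2(\phi_0-\phi_L).$$
By (1),
$$|\phi_0-\phi_L|\le\varepsilon(L\cosh t_*+C)\le\varepsilon\Big(\frac{\log(m/k)}{2\Lambda}+C\Big).$$

*Step 4: The endpoints.* Both $a_0\sqrt k$ and $a_L\sqrt{n_L}$ are at least a universal constant, and $|u|\le C\sqrt{\log(em/k)}$. Apply (5) to $k$ coordinates of height $a_0$ and to $n_L$ coordinates of height $a_L$. This gives
$$|\phi_0-b_k|+|\phi_L-b_{n_L}|\le C\varepsilon\sqrt{\log(em/k)} .$$
Finally, $|b_{n_L}-b_m|\le C\varepsilon$ by (6). Adding these bounds completes the proof. ∎

#### A.2.3. Proof of Lemma 3

Subtracting a symmetric pair $(M,M')$ from $(F,G)$ leaves the asymmetry unchanged. It shifts $c_k$ and $\mathbb E\langle\tilde W,F(W)\rangle$ by the same amount, because the cross-covariances agree. We may therefore assume that $|F(x)|\le\operatorname{dist}(F)|x|$.

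*Step 1: From $k$ to $m$.* Define maps on $\mathbb R^m$ by
$$\bar F(u)_j=\mathbb E\Big\langle Z_j,F\Big(\sum_iu_iX_i\Big)\Big\rangle,\qquad \bar G(v)_j=\mathbb E\Big\langle X_j,G\Big(\sum_iv_iZ_i\Big)\Big\rangle .$$
They are equivariant, since the pairs $(X_i,Z_i)$ are i.i.d. and symmetric. By (1) and Cauchy–Schwarz,
$$|\langle v,\bar F(u)\rangle-\langle u,\bar G(v)\rangle|\le\varepsilon\Big\|\sum_iu_iX_i\Big\|_{L^2}\Big\|\sum_iv_iZ_i\Big\|_{L^2}\le\varepsilon|u||v| .$$
Since $c_j=\langle w_j,\bar F(w_j)\rangle$, Lemma 2 gives $|c_k-c_m|\le\varepsilon\psi(m/k)$.

*Step 2: From $m$ to a Gaussian pair.* Put $\Gamma=\mathbb E[XX']+I/R$ and $\hat X_i=\Gamma^{-1/2}X_i$. Then
$$\operatorname{tr}\Gamma\le2,\qquad|\hat X_i|^2\le R,\qquad\mathbb E[\hat X_i\hat X_i']\preceq I .$$
Take an independent $\eta\sim\mathcal N(0,I)$, and define
$$W_0=\Gamma^{1/2}\eta,\qquad\tilde W_0=\mathbb E[Z_1\hat X_1']\,\eta .$$
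Then $\mathbb E[\tilde W_0W_0']=\mathbb E[ZX']$. By Cauchy–Schwarz, each row of $\mathbb E[Z_1\hat X_1']$ has norm at most the $L^2$ norm of the corresponding coordinate of $Z$. Hence $\|\tilde W_0\|_{L^2}\le1$.

Let $X_-=m^{-1/2}\sum_{i=2}^mX_i$. Independence gives $\mathbb E\langle Z^{(m)},F(W_0)\rangle=0$. Lemma 1 and exchangeability then give
$$c_m=\mathbb E\langle Z^{(m)},F(X^{(m)}+W_0)\rangle+O(\varepsilon)=\sqrt m\,\mathbb E\big\langle Z_1,F(X_-+W_0+X_1/\sqrt m)\big\rangle+O(\varepsilon).$$

Shifting $\eta$ by a vector $a$ has likelihood ratio $\exp(\langle a,\eta\rangle-|a|^2/2)$. Write this ratio as $1+\langle a,\eta\rangle+\rho_a(\eta)$. Direct calculation shows that
$$\mathbb E[\rho_a(\eta)\rho_b(\eta)]=e^{\langle a,b\rangle}-1-\langle a,b\rangle .$$
Use the shift $a=\hat X_1/\sqrt m$ to remove the term $X_1/\sqrt m$. Since $\mathbb EZ_1=0$, we obtain
$$c_m=\mathbb E\langle\tilde W_0+\Psi,\,F(X_-+W_0)\rangle+O(\varepsilon),\qquad\Psi=\sqrt m\,\mathbb E\big[Z_1\rho_{\hat X_1/\sqrt m}(\eta)\,\big|\,\eta\big].$$

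Let $\chi=\langle\hat X_1,\hat X_2\rangle/m$. Since $m\ge R$, we have $|\chi|\le1$, and so $|e^\chi-1-\chi|\le\chi^2$. Therefore
$$\mathbb E|\Psi|^2=m\,\mathbb E\big[\langle Z_1,Z_2\rangle(e^\chi-1-\chi)\big]\le m\,\mathbb E\chi^2=\frac{\|\mathbb E[\hat X_1\hat X_1']\|_F^2}{m}\le\frac Rm .$$
Also $\|F(X_-+W_0)\|_{L^2}\le\sqrt3\operatorname{dist}(F)$. We can remove $X_-$ from the term involving $\tilde W_0$ by Lemma 1, because $\mathbb E\langle\tilde W_0,F(X_-)\rangle=0$. Thus
$$|c_m-\mathbb E\langle\tilde W_0,F(W_0)\rangle|\le C\varepsilon+2\operatorname{dist}(F)\sqrt{R/m}.$$

*Step 3: Between Gaussian pairs.* Take $(W,\tilde W)$ independent of $(W_0,\tilde W_0)$. The vectors $\tilde W_0-\tilde W$ and $W_0+W$ are jointly Gaussian and uncorrelated, so they are independent. By Lemma 1,
$$0=\mathbb E\langle\tilde W_0-\tilde W,F(W_0+W)\rangle=\mathbb E\langle\tilde W_0,F(W_0)\rangle-\mathbb E\langle\tilde W,F(W)\rangle+O(\varepsilon)(1+\|\tilde W\|_{L^2}).$$
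Combining the three steps proves the lemma. ∎

#### A.2.4. Proof of Lemma 4

(i) Let $J(x)=\{j:|\langle d_j,x\rangle|>\tau_0|x|\}$. If this set contained $\lceil K/2\rceil$ indices, their squared inner products with $x$ would sum to more than $2|x|^2$. This contradicts the isometry property, so $J(x)$ has fewer than $K/2$ elements.

For $a,b>0$, we have $(a^2+b^2)/(2ab)=\cosh\log(a/b)$. Hence
$$ab\,|\varphi(a)-\varphi(b)|\le\frac{ab\,|\log(a/b)|}{\log(\tau_1/\tau_0)}\le\frac{\Lambda}{\log(\tau_1/\tau_0)}\cdot\frac{a^2+b^2}{2}. \tag{7}$$
By homogeneity we may take $|x|=|z|=1$. With or without signs, the gap is at most the sum over $j\in J(x)\cup J(z)$ of the left side of (7), evaluated at $a=|\langle d_j,x\rangle|$ and $b=|\langle d_j,z\rangle|$. There are at most $K$ such indices. So the sums of $a^2$ and of $b^2$ are each at most $1+\delta$, which proves (i).

(ii) Let $u=D'x$, and write $\Omega_D(x)=D\tilde u$, where $\tilde u$ holds the tapered coefficients in (2). The set $J=J(x)\cup\operatorname{supp}(a)$ has at most $K$ elements and supports $\tilde u-a$. We always have $|\tilde u_j|\le|u_j|$ and $|\tilde u_j-u_j|\le\tau_1|x|$. Use the first bound off the support of $a$ and the second on it. This gives
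$$|\tilde u-a|\le|(u-a)_J|+\sqrt k\,\tau_1|x|\le\delta|a|+\sqrt K\|D'\xi\|_\infty+\delta|x| ,$$
where we used $(u-a)_J=(D_J'D_J-I)a_J+D_J'\xi$. Now apply $\|D_J\|\le\sqrt2$ and $|a|\le\sqrt2|Da|\le\sqrt2(|x|+|\xi|)$. ∎

#### A.2.5. Proof of Lemma 5

We follow the net argument of Baraniuk et al. (2008). Fix a unit vector $(a,b)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$. Let $g\in\mathbb R^{p_1}$ and $h\in\mathbb R^{p_2}$ be independent standard Gaussian vectors, and let $\bar g,\bar h$ be their first $n$ coordinates. By rotation invariance, $D(a,b)$ has the law of
$$|a|\frac{\sqrt{p_1}}{|g|}B\bar g+|b|\frac{\sqrt{p_2}}{|h|}B\bar h .$$
For a fixed matrix $A$ and a standard Gaussian $g$, Vershynin (2018, Theorem 6.3.2) gives
$$\mathbb P\big(\big||Ag|-\|A\|_F\big|>t\big)\le2\exp(-ct^2/\|A\|^2).$$
So, outside an event of probability $10\exp(-cnt^2/\kappa)$, each of the five numbers
$$|g|/\sqrt{p_1},\quad|h|/\sqrt{p_2},\quad|B\bar g|,\quad|B\bar h|,\quad\big|B(|a|\bar g+|b|\bar h)\big|$$
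is within $t$ of one. Taking $t$ to be a small multiple of $\delta$ gives $\big||D(a,b)|^2-1\big|\le\delta/2$.

There are at most $(p_1+p_2)^K$ maximal supports of size at most $K$. The unit sphere on each has a $1/4$-net with at most $9^K$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. A union bound completes the proof. ∎

## Appendix B: Proofs for Section 4

Under Assumption 1, we can write
$$x=\theta+\xi,\qquad\theta=\sum_t\alpha_t^*f_t,\qquad\xi=\sigma S^{-1/2}\eta,\qquad\eta\sim\mathcal N(0,I_R).$$
The HZ loss is $|S^{1/2}(F(x)-\theta)|^2$, and $\sum_tf_tf_t'=S$. All VT statements follow by transposing $Y_0$.

### B.1. Proof of Theorem 2

We may assume that $\varepsilon$ and $\mathcal R^{\rm hz}(F)$ are finite.

*Step 1: Sparse signals are retained.* Let $\theta$ be a combination of at most $k$ of the $f_t$. For $t>0$, Lemma 1 gives
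$$t\,|F(\theta)-\theta|\le|F(t\theta+\xi)-t\theta|+|F(\xi)|+2\varepsilon(t|\theta|+|\xi|).$$
Because the risk is finite, the first two terms on the right have expectations bounded uniformly in $t$. Taking expectations, dividing by $t$, and letting $t\to\infty$ yields
$$|F(\theta)-\theta|\le2\varepsilon|\theta|. \tag{8}$$

*Step 2: Comparison with noise.* Draw a period $t$ with probability $|f_t|^2/\operatorname{tr}S$. Let $X=\pm f_t/|f_t|$ with an independent fair sign, and let $Z=PX$. Then $\mathbb E[ZX']=PS/\operatorname{tr}S$, which has trace $\omega$. Each value of $X^{(k)}$ satisfies (8), so $c_k\ge\omega-2\varepsilon$.

Define
$$W=\frac{S^{-1/2}\eta}{\sqrt{\operatorname{tr}S^{-1}}},\qquad\tilde W=\frac{\sqrt{\operatorname{tr}S^{-1}}}{\operatorname{tr}S}\,PS^{3/2}\eta .$$
These have the cross-covariance required by Lemma 3, and $\|W\|_{L^2}=1$. Moreover,
$$\|\tilde W\|_{L^2}^2\le s_{r+1}^2\,\frac{\operatorname{tr}S^{-1}}{\operatorname{tr}S}\le\kappa^2 .$$
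Apply Lemma 3 with $m$ as in (4). By Theorem 1(i), its last term is $O(\varepsilon)$. Hence
$$\mathbb E\langle\tilde W,F(W)\rangle\ge\omega-\varepsilon\Big(\frac{\log(R/k)}{2\Lambda}+C\sqrt{\log(eR)}+C\kappa\Big). \tag{9}$$

*Step 3: The risk at zero.* Since $\xi=\sigma\sqrt{\operatorname{tr}S^{-1}}\,W$, Lemma 1 gives
$$\mathbb E\langle\tilde W,F(W)\rangle\le\frac{\mathbb E\langle PS\eta,\,S^{1/2}F(\xi)\rangle}{\sigma\operatorname{tr}S}+2\varepsilon\kappa .$$
The quantity $\mathbb E|S^{1/2}F(\xi)|^2$ is the risk at $\alpha^*=0$. Also,
$$\frac{\operatorname{tr}(PS^2)}{(\operatorname{tr}S)^2}\le\frac{s_{r+1}}{\operatorname{tr}S}\le\frac\kappa R .$$
By Cauchy–Schwarz,
$$\mathbb E\langle\tilde W,F(W)\rangle\le\Big(\frac{\kappa\,\mathcal R^{\rm hz}(F)}{\sigma^2R}\Big)^{1/2}+2\varepsilon\kappa .$$
Combining this with (9) proves the theorem. ∎

### B.2. Proof of Theorem 3

Write $\rho_\gamma(x)=x-\pi_\gamma(x)$, and let
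$$\mathcal K_x(\gamma)=|\rho_\gamma(x)|+\gamma\|\pi_\gamma(x)\|_{\mathcal A}$$
be the minimum value of the criterion. Comparison with $v=0$ gives $\mathcal K_x\le|x|$. As a minimum of affine functions, $\mathcal K_x$ is concave on $(0,\infty)$. Its derivative is $\dot{\mathcal K}_x(\gamma)=\|\pi_\gamma(x)\|_{\mathcal A}$ for almost every $\gamma$. The optimality conditions give
$$\|\rho_\gamma(x)\|_*\le\gamma|\rho_\gamma(x)|\le\gamma\mathcal K_x(\gamma),\qquad\langle\rho_\gamma(x),\pi_\gamma(x)\rangle\ge0 . \tag{10}$$

(i) By (10), for almost every $\gamma$,
$$\begin{aligned}|\langle z,\pi_\gamma(x)\rangle-\langle x,\pi_\gamma(z)\rangle|&=|\langle\rho_\gamma(z),\pi_\gamma(x)\rangle-\langle\rho_\gamma(x),\pi_\gamma(z)\rangle|\\&\le\gamma\,(\mathcal K_z\dot{\mathcal K}_x+\mathcal K_x\dot{\mathcal K}_z).\end{aligned}$$
The integral of the right side against $d\gamma/\gamma$ is at most $\mathcal K_x(\gamma_1)\mathcal K_z(\gamma_1)\le|x||z|$. This proves (i).

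(ii) Fix $\gamma\in[\gamma_0,\gamma_1]$ and abbreviate $\pi=\pi_\gamma(x)$ and $\rho=\rho_\gamma(x)$. We have $\pi-\theta=\xi-\rho$ and $\|\pi\|_{\mathcal A}\le|x|/\gamma_0$. By (10),
$$|\pi-\theta|^2=\langle\xi-\rho,\pi-\theta\rangle\le\|\xi\|_*(\|\pi\|_{\mathcal A}+\|\theta\|_{\mathcal A})+\gamma_1|x|\,\|\theta\|_{\mathcal A}\le3\delta|x|^2 .$$
Take square roots and average over $\gamma$. ∎

### B.3. Proof of Theorem 4

Condition on $S$ with $\kappa\le\bar\kappa$, and identify the range of $P$ with $\mathbb R^{R-r}$. The matrix $D$ has the form in Lemma 5, with $B=(PS)^{1/2}/\sqrt{\operatorname{tr}(PS)}$ on that range. By (3) and Assumption 3(a),
$$K\log\big(9(N_0+T_0)\big)=O(R/\log^7R)=o(R\delta^2).$$
So $D$ is a $(K,\delta)$-isometry with probability tending to one. Fix such a design. For large $R$, we also have $k\le K/2$ and $\tau_0<\tau_1$.

(i) The term $(I-P)x$ contributes nothing to the gap. Both $F^\star$ and $G^\star$ are within relative distance $\log^{-2}R$ of $\Omega$ everywhere. Lemma 4(i) gives
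$$\operatorname{asy}(F^\star,G^\star)\le\frac{(1+\delta)\Lambda}{\tfrac12\log(R/k)-O(\log\log R)}+\frac2{\log^2R}.$$
Since $\log(R/k)\ge c_0\log R$, this proves (i).

(ii) Let $\Pi_J$ project onto the span of $\{S^{1/2}f_t:t\in J\}$. The best subset fits at least as well as the true weights, and their difference is $2k$-sparse. Hence
$$|S^{1/2}(F^{\rm sub}(x)-\theta)|\le2\sigma\mu,\qquad\mu=\max_{|J|=2k}|\Pi_J\eta| .$$
Gaussian concentration and a union bound give
$$\mathbb P(\mu>\sqrt{2k}+t)\le T_0^{2k}e^{-t^2/2}. \tag{11}$$
In particular, $\mathcal R^{\rm hz}(F^{\rm sub})\le C\sigma^2k\log R$.

Put $\nu=\sigma/\sqrt{s_R}$ and
$$\zeta=2\mu+|(I-P)\eta|+2\delta|\eta|+\sqrt{2K}\,\|D'P\xi\|_\infty/\nu .$$
The vector $P\theta$ is a $k$-sparse combination of the columns of $D$. By Lemma 4(ii), both $|F^{\rm sub}(x)-\Omega(x)|$ and $|P(\Omega(x)-\theta)|$ are at most $4\delta|x|+\nu\zeta$.

Let $\mathcal E$ be the event that the second case in the definition of $F^\star$ applies. For large $R$, we have $8\delta\le\log^{-2}R$. So on $\mathcal E$,
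$$4\delta|x|\le\frac{|x|}{2\log^2R}<\nu\zeta . \tag{12}$$

We next bound $\mathbb P(\mathcal E)$. Note that
$$|x|\ge\nu\kappa^{-1/2}\,|P\eta+PS^{1/2}\theta/\sigma| .$$
A noncentral chi-squared variable stochastically dominates the central one with the same degrees of freedom. Hence $|x|\ge\nu\sqrt{R/\kappa}/2$ outside an event of probability $e^{-cR}$, uniformly in $\theta$. By (12),
$$\mathbb P(\mathcal E)\le e^{-cR}+\mathbb P\big(\zeta>c\sqrt R/\log^2R\big).$$

By (11) and Gaussian concentration, each of the first three terms of $\zeta$ exceeds a quarter of this threshold with probability at most $\exp(-cR/\log^4R)$. The coordinates of $D'P\xi/\nu$ are centered Gaussian with variance at most $2$. So the last term exceeds a quarter of the threshold with probability at most $2(N_0+T_0)\exp(-c\log^4R)$. Altogether, $\mathbb P(\mathcal E)\le\exp(-c\log^4R)$.

On $\mathcal E$, (12) bounds the loss of $F^\star$ by
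$$\sigma^2|(I-P)\eta|^2+s_{r+1}(2\nu\zeta)^2\le5\kappa\sigma^2\zeta^2 .$$
Since $\zeta\le C\sqrt R\,|\eta|$, we have $\mathbb E\zeta^4\le CR^4$. By Cauchy–Schwarz, $\mathcal E$ contributes $o(\sigma^2)$ to the risk, uniformly in $\theta$. Off $\mathcal E$, the two rules coincide. This proves (ii), and (iii) follows by transposition. ∎

### B.4. Proof of Corollary 1

Part (i) follows from Theorem 4. The lower bound in (ii) follows from Theorem 2, since $\omega\to1$ and $\varepsilon^*(\sqrt{\log(eR)}+\kappa)\to0$ in probability.

For the upper bound in (ii), OLS handles $a=0$. If $a>0$, fix $0<b<a$. Average $(F^\star,G^\star)$ with OLS, using weights $b$ and $1-b$. The resulting pair has asymmetry at most $(b+o(1))\varepsilon^*$, which is eventually below $a\varepsilon^*$. By the triangle inequality in $L^2$, the square root of each of its risks is at most
$$(1-b)\sigma\sqrt R+C\sigma\sqrt{k\log R}=(1-b+o(1))\,\sigma\sqrt R .$$
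Let $b\uparrow a$. ∎

## Appendix C: Proofs for Section 5

### C.1. Proof of Corollary 2

For the upper bound, apply Lemma 4(i) with $D=I$, $\delta=0$, and $\tau_1=1$. The map $\Omega_I$ fixes every $e_j$ and has fewer than $K/2$ nonzero coordinates. Its asymmetry is at most $\Lambda/\log(\sqrt K/2)$.

For the lower bound, we may assume that the asymmetry satisfies $\varepsilon\le2\Lambda/\log K$. Let $m=\min\{R,K\lceil\log K\rceil\}$, so that $m/K\to\infty$ and $\log m\sim\log K$. Restrict the inputs and project the outputs of both rules to the first $m$ coordinates. All hypotheses are preserved.

Theorem 1(i) gives a matrix $M$ with $|F(x)-Mx|\le C|x|$. Since $F(e_j)=e_j$, we have $|Me_j|\le C$ for all $j$. Let $w$ be uniform on $\{\pm m^{-1/2}\}^m$. Then $\mathbb E|Mw|^2=\|M\|_F^2/m\le C$, and so $\mathbb E|F(w)|\le C$. Because $F(w)$ has at most $K$ nonzero entries,
$$\mathbb E\langle w,F(w)\rangle\le C\sqrt{K/m}\to0 .$$

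Now let $\bar F(u)=\mathbb E[\Pi'F(\Pi u)]$, where $\Pi$ is a uniform signed permutation, and define $\bar G$ in the same way. This pair is equivariant and has asymmetry at most $\varepsilon$. We have just shown that $\langle w_m,\bar F(w_m)\rangle\le o(1)$. Lemma 1 gives $\langle w_1,\bar F(w_1)\rangle\ge1-2\varepsilon$. By Lemma 2, $\varepsilon\psi(m)\ge1-o(1)$, which is the claim. ∎

### C.2. Proof of Corollary 3

The law of $Y_0$ is invariant under left and right multiplication by orthogonal matrices. Its singular vectors can therefore be chosen to satisfy Assumption 3(c). It remains to verify (b). By transposition, assume $N_0\ge T_0=R$.

We use the following bound of Davidson and Szarek (2001, Theorem II.13). For $p\ge n$, all singular values of a $p\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$. We take $t=\log R$.

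Since $AB'$ has rank at most $r$, we have $s_{r+1}\le\|E\|$. Projecting the columns of $Y_0$ off the column space of $A$ leaves an $(N_0-r)\times R$ standard Gaussian matrix. Its smallest singular value is at most $s_R$. Thus, with probability tending to one,
$$\kappa\le\frac{\sqrt{N_0}+\sqrt R+\log R}{\sqrt{N_0-r}-\sqrt R-\log R}.$$
The right side is bounded, and it tends to one if $R/N_0\to0$.

Finally, $s_1\le\|A\|\|B\|+\|E\|=O_p(\sqrt{N_0R})$, while $\operatorname{tr}S\ge cR\sqrt{N_0}$ with probability tending to one. Hence $1-\omega\le rs_1/\operatorname{tr}S\to0$ in probability. The conclusions now follow from Corollary 1. ∎
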